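# Support functions without Lipschitz continuity: multiplier rules for bilevel set optimization and an exact inverse function theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Set-valued constraints are often treated through their support functions, under Lipschitz assumptions. We show that continuity is enough for mappings with compact convex values in a finite-dimensional space, if criticality is measured by the weak slope. A uniform positive lower bound on the weak slopes of the individual lower support functions implies metric regularity at the same rate. This yields a sequential Fritz John rule. For finite-dimensional optimistic bilevel problems with an upper semicontinuous value function and a locally bounded choice of lower level solutions, we obtain sequential Karush-Kuhn-Tucker conditions that do not involve the value function. Their multipliers are bounded under calmness assumptions. For square systems the criterion is exact: a continuous map $f:\mathbb R^n\to\mathbb R^n$ has a Lipschitz local inverse if and only if the weak slopes of the functions $\langle p,f\rangle$, $|p|=1$, are locally bounded away from zero, uniformly in $p$.

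**Keywords** Bilevel optimization · Convexificator · Inverse function theorem · Metric regularity · Support function · Weak slope

**Mathematics Subject Classification** Primary 49J52 · 90C46 · Secondary 26B10 · 49J53

## 1 Introduction

We study the optimistic bilevel problem

$$(P):\quad \text{minimize } f(x,y)\quad\text{subject to}\quad F(x,y)\cap(-\mathbb R^{m_1}_+)\neq\emptyset,\quad y\in S(x).$$

Here $S(x)$ is the solution set, and $V(x)$ the optimal value, of the lower level problem

$$\underset{y}{\text{minimize}}\ g(x,y)\quad\text{subject to}\quad G(x,y)\cap(-\mathbb R^{m_2}_+)\neq\emptyset .$$

The functions $f,g$ on $\mathbb R^{n_1}\times\mathbb R^{n_2}$ are continuous. The mappings $F,G$ are continuous and have nonempty compact convex values.

Optimality conditions based on $V$ were developed by Ye and Zhu [23] and by Dempe, Dutta and Mordukhovich [7]; see [20] for recent work with tangentially convex data. For locally Lipschitz inclusion constraints, Dien [9,10] and Thibault [22] expressed multiplier rules through support functions. Dempe and Gadhi [8] combined the two approaches with convexificators, in order to reach data that are only continuous. Their theorem, however, assumes bounded upper semicontinuous convexificators, and these force Lipschitz continuity (Remark 1). It also assumes the cl-property, which ties together the derivatives belonging to different multipliers.

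This leaves a basic question. *Can a merely continuous constraint system be controlled by examining its scalarizations one multiplier at a time?*

The standard tools do not answer it, even for single-valued maps. The coderivative criterion characterizes metric regularity, but the formula that computes coderivatives from scalarizations assumes Lipschitz continuity [21, Chap. 9]. The fuzzy multiplier rule of [2] differentiates each constraint separately, at its own point. The results of [15,19] use a generalized Jacobian of the whole map together with its recession matrices. Clarke's inverse function theorem [3] assumes Lipschitz continuity, and its condition is not necessary. Kummer's exact criterion [18] uses difference quotients of the whole map, and Jubin's microlocal description of Lipschitz maps [16] uses the whole graph.

We give a positive answer in terms of the weak slope of [6,13,17].

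1. For a continuous mapping from a complete metric space to the compact convex subsets of $\mathbb R^m$, a uniform positive bound on the scalar weak slopes implies metric regularity. Solvability survives small continuous perturbations (Theorem 1). A sequential Fritz John rule follows (Theorem 2).
2. Suppose that $V$ is upper semicontinuous and that lower level solutions can be chosen in a bounded set, both locally. Then every local solution of $(P)$ satisfies sequential Karush-Kuhn-Tucker conditions with $n_1+1$ lower level points. No constraint qualification is needed. Under calmness the multipliers are bounded (Theorem 3).
3. For continuous maps of $\mathbb R^n$ into itself, the scalar criterion is necessary and sufficient for a Lipschitz local inverse, and it gives the exact Lipschitz modulus (Theorem 4).

The difficulty is that nearby multipliers may have no common direction of descent (Example 3). We therefore run their descent deformations one after another. Each change of deformation costs a small error, and the number of changes is bounded in terms of the dimension of the multiplier space. Composing deformations by a partition of unity in the state variable comes from [5,6], and the stability of critical points under uniform perturbations was studied in [13]. Fixed point proofs of multiplier rules are classical [11]. The new ingredient is the composition in the multiplier variable, Proposition 3.

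Section 2 contains this construction. Section 3 proves the optimality conditions. Section 4 treats convexificators, Lipschitz data and square systems.

## 2 Preliminaries

Throughout, $(X,d)$ is a complete metric space and $B(x,r)$ is a closed ball. Finite-dimensional spaces and their products carry the Euclidean norm $|\cdot|$, with closed unit ball $\mathbb B$. The Hausdorff distance is denoted by $\operatorname{haus}$.

A mapping $H:X\rightrightarrows\mathbb R^m$ is called *admissible* if it has nonempty compact convex values and is continuous for the Hausdorff distance. Its lower support function is

$$h_H(p,x):=\min_{w\in H(x)}\langle p,w\rangle .$$

In the notation of [8] this is $-C_H(-p,x)$. It is jointly continuous, and it is concave and positively homogeneous in $p$. Moreover,

$$|h_H(p,x)-h_{H'}(p,x')|\le |p|\operatorname{haus}(H(x),H'(x')). \tag{1}$$

Let $K\subset\mathbb R^m$ be a closed convex cone and $K^+:=\{p:\langle p,k\rangle\ge0\ \forall k\in K\}$. The separation theorem gives

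$$d(y,H(x)+K)=\max_{p\in K^+\cap\mathbb B}\,[h_H(p,x)-\langle p,y\rangle]. \tag{2}$$

**Definition 1** [6] Let $\varphi:X\to\mathbb R$ be continuous. The *weak slope* $|d\varphi|(x)$ is the supremum of the numbers $c\ge0$ for which there exist $\delta>0$ and a continuous map $\eta:B(x,\delta)\times[0,\delta]\to X$ with

$$d(\eta(u,t),u)\le t,\qquad \varphi(\eta(u,t))\le\varphi(u)-ct .$$

For a $C^1$ function on $\mathbb R^n$ one has $|d\varphi|=|\nabla\varphi|$. Adding variables on which $\varphi$ does not depend leaves the weak slope unchanged. Indeed, a deformation can be extended by the identity, or restricted to a slice and projected.

We use the following part of a standard deformation theorem.

**Proposition 1** [5, Theorem 2.11] *Let $\varphi:X\to\mathbb R$ be continuous, let $C\subset X$ be closed and let $r,c>0$. Suppose that $|d\varphi|(u)>c$ whenever $d(u,C)\le r$. Then there is a continuous map $\eta:X\times[0,r]\to X$ such that $d(\eta(u,t),u)\le t$ for all $u$, and $\varphi(\eta(u,t))\le\varphi(u)-ct$ for $u\in C$.*

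Next we relate the weak slope to convexificators. Let $\varphi^-(x,v)$ and $\varphi^+(x,v)$ be the lower and upper Dini directional derivatives of $\varphi:\mathbb R^n\to\mathbb R$.

**Definition 2** [8,14] A closed set $\partial^*\varphi(x)\subset\mathbb R^n$ is a *convexificator* of $\varphi$ at $x$ if, for all $v$,

$$\varphi^-(x,v)\le\sup_{a\in\partial^*\varphi(x)}\langle a,v\rangle,\qquad \varphi^+(x,v)\ge\inf_{a\in\partial^*\varphi(x)}\langle a,v\rangle .$$

The mapping $\partial^*\varphi$ is *upper semicontinuous* (u.s.c.) at $x$ if, for each $\varepsilon>0$, one has $\partial^*\varphi(u)\subset\partial^*\varphi(x)+\varepsilon\mathbb B$ for all $u$ near $x$. A family $\partial^*\varphi_w$ has the *cl-property* if $(w,x)\mapsto\partial^*\varphi_w(x)$ has a closed graph.

**Proposition 2** *Let $\varphi$ be continuous and have convexificators, possibly unbounded, at all points near $x$. If $\partial^*\varphi$ is u.s.c. at $x$, then*

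$$|d\varphi|(x)\ge d(0,\operatorname{co}\partial^*\varphi(x)).$$

*Proof* Let $0<c<d(0,\operatorname{co}\partial^*\varphi(x))$. By separation and upper semicontinuity, there is a unit vector $v$ such that $\langle a,v\rangle\le-c$ for all $u$ near $x$ and all $a\in\partial^*\varphi(u)$. Thus $\varphi^-(u,v)\le-c$ near $x$. Dini's monotonicity theorem gives $\varphi(u+tv)\le\varphi(u)-ct$ for $u$ near $x$ and small $t\ge0$. Take $\eta(u,t)=u+tv$. □

*Remark 1* If $\partial^*\varphi(x)$ is also bounded, then $\varphi^-(u,v)\le L|v|$ for some $L$, all $u$ near $x$ and all $v$. The same monotonicity theorem then shows that $\varphi$ is Lipschitz near $x$.

The next result is the main tool. It assumes no relation between the deformations of the different functions. For $A\subset X$ put $A_s:=\{u:d(u,A)\le s\}$.

**Proposition 3** *Let $A\subset X$ be nonempty and closed, let $W\subset\mathbb R^k$ be compact and let $r,c>0$. Let $\varphi_w$, $w\in W$, be continuous functions on $X$ such that*

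*(i) $w\mapsto\varphi_w$ is continuous for uniform convergence on $A_r$;*

*(ii) $|d\varphi_w|(u)>c$ for all $w\in W$ and $u\in A_{2r}$.*

*Then for every $\varepsilon>0$ there is a continuous map $E:A\times W\times[0,r]\to X$ with*

$$d(E(u,w,t),u)\le t,\qquad \varphi_w(E(u,w,t))\le\varphi_w(u)-ct+\varepsilon . \tag{3}$$

*Proof* The covering dimension of $W$ is at most $k$. By (i), there are a relatively open cover $W_1,\dots,W_N$ of $W$ and points $w_j\in W_j$ such that each point of $W$ lies in at most $k+1$ of the sets and

$$|\varphi_w-\varphi_{w_j}|\le\frac{\varepsilon}{2(k+1)}\quad\text{on }A_r\text{ for }w\in W_j .$$

Let $(\chi_j)$ be a continuous partition of unity subordinate to this cover. Let $\eta_j$ be given by Proposition 1 for $\varphi_{w_j}$ and $C=A_r$. Define

$$u_0:=u,\qquad u_j:=\eta_j(u_{j-1},\chi_j(w)t),\qquad E(u,w,t):=u_N .$$

The map $E$ is continuous. Since $\sum_j\chi_j=1$, every $u_j$ satisfies $d(u_j,u)\le t$, and so lies in $A_r$.

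If $\chi_j(w)=0$, then $u_j=u_{j-1}$. For each of the at most $k+1$ other indices,

$$\varphi_w(u_j)\le\varphi_w(u_{j-1})-c\chi_j(w)t+\frac{\varepsilon}{k+1}.$$

Adding these inequalities gives (3). □

## 3 Optimality conditions

We begin with a single inclusion constraint. The choice $K=\{0\}$ is allowed, so equations are included.

**Definition 3** Let $H$ be admissible and $\bar y\in H(\bar x)+K$. For $\delta>0$ let

$$P_\delta:=\{p\in K^+:\ |p|=1,\ h_H(p,\bar x)\ge\langle p,\bar y\rangle-\delta\}.$$

With the convention $\inf\emptyset=+\infty$, put

$$\sigma(\bar x,\bar y):=\sup_{\delta>0}\ \inf\{\,|dh_H(p,\cdot)|(x):\ p\in P_\delta,\ x\in B(\bar x,\delta)\,\}.$$

**Theorem 1** *Let $H:X\rightrightarrows\mathbb R^m$ be admissible, let $\bar y\in H(\bar x)+K$ and let $0<c<\sigma(\bar x,\bar y)$. There is $\rho>0$ with the following property. Let $x\in B(\bar x,\rho)$, $|y-\bar y|\le\rho$ and $0<r\le\rho$. Let $\widetilde H$ be an admissible mapping with*

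$$d(y,H(x)+K)+\Delta<cr,\qquad\text{where }\Delta:=\sup_{u\in B(x,r)}\operatorname{haus}(\widetilde H(u),H(u)).$$

*Then $y\in\widetilde H(x')+K$ for some $x'\in B(x,r)$. In particular, for all $(x,y)$ near $(\bar x,\bar y)$,*

$$d\big(x,(H+K)^{-1}(y)\big)\le c^{-1}\,d(y,H(x)+K). \tag{4}$$

*Proof* Choose $\delta>0$ such that $|dh_H(p,\cdot)|>c$ on $B(\bar x,\delta)$ for all $p\in P_\delta$. Choose $\rho\le\delta/3$ such that

$$\operatorname{haus}(H(u),H(\bar x))+\rho+c\rho\le\delta/2\quad\text{for }u\in B(\bar x,2\rho). \tag{5}$$

Let $x,y,r,\widetilde H$ be as in the statement, and put $\varepsilon:=cr-d(y,H(x)+K)-\Delta>0$.

*First Step.* The mapping $H$ is bounded on $B(\bar x,2\rho)$. Hence Proposition 3 applies to $A=\{x\}$, $W=P_\delta$ and $\varphi_p=h_H(p,\cdot)$. Let $E$ be the resulting map. For $p\in K^+\cap\mathbb B$ define

$$\psi(p):=\min\Big\{|p|,\ \max\big\{0,\ 2|p|+\tfrac2\delta\,[h_H(p,\bar x)-\langle p,\bar y\rangle]\big\}\Big\}.$$

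This function is continuous and equals $1$ on $P_{\delta/2}$. If $\psi(p)>0$, then $p\ne0$ and $p/|p|\in P_\delta$. Put

$$x(p):=E(x,\,p/|p|,\,r\psi(p))\quad\text{if }\psi(p)>0,\qquad x(p):=x\quad\text{otherwise}.$$

Since $d(x(p),x)\le r\psi(p)$, the map $x(\cdot)$ is continuous.

*Second Step.* Assign to $p\in K^+\cap\mathbb B$ the set of maximizers over $K^+\cap\mathbb B$ of the concave function

$$q\mapsto h_{\widetilde H}(q,x(p))-\langle q,y\rangle .$$

By Kakutani's theorem this mapping has a fixed point $p$. By (2),

$$D:=d(y,\widetilde H(x(p))+K)=h_{\widetilde H}(p,x(p))-\langle p,y\rangle .$$

Suppose that $D>0$. Then $|p|=1$ by homogeneity. By (1), (5) and $\Delta\le c\rho$, we have $p\in P_{\delta/2}$, so $\psi(p)=1$. Now (1), (3) and (2) give

$$D\le h_H(p,x(p))-\langle p,y\rangle+\Delta\le d(y,H(x)+K)-cr+\varepsilon+\Delta=0,$$

a contradiction. Thus $x'=x(p)$ is the required point.

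For (4), take $\widetilde H=H$ and let $r$ decrease to $c^{-1}d(y,H(x)+K)$. This number is less than $\rho$ for $(x,y)$ near $(\bar x,\bar y)$. □

**Theorem 2** *Let $f:X\to\mathbb R$ be continuous and $H:X\rightrightarrows\mathbb R^m$ admissible. Let $\bar x$ be a local minimizer of $f$ subject to $H(x)\cap(-K)\ne\emptyset$. Then there exist $x_k\to\bar x$ and unit vectors $(\lambda_k,p_k)\to(\lambda,p)$ in $\mathbb R_+\times K^+$ such that*

$$h_H(p,\bar x)=0,\qquad \big|d\big(\lambda_kf+h_H(p_k,\cdot)\big)\big|(x_k)\to0 . \tag{6}$$

*The conclusion also holds with $(f,H)$ replaced in (6) by any continuous $f_0$ and admissible $H_0$ that agree with $f,H$ at $\bar x$ and satisfy*

$$|f(x)-f_0(x)|+\operatorname{haus}(H(x),H_0(x))=o(d(x,\bar x)).$$

*Proof* It suffices to prove the second assertion. Consider the mapping $\{f_0\}\times H_0$, the cone $\mathbb R_+\times K$ and the point $\bar y=(f(\bar x),0)$.

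Suppose that $\sigma(\bar x,\bar y)>c>0$. For small $r$, Theorem 1 applies with $x=\bar x$, $y=(f(\bar x)-cr/2,\,0)$ and $\widetilde H=\{f\}\times H$, because $\Delta=o(r)$. It gives a feasible point $x'\in B(\bar x,r)$ with $f(x')\le f(\bar x)-cr/2$. This contradicts local optimality.

Hence $\sigma(\bar x,\bar y)=0$. Take $\delta=1/k$ in Definition 3 and pass to a convergent subsequence of multipliers. The limit satisfies $h_H(p,\bar x)\ge0$, and feasibility gives the opposite inequality. □

*Remark 2* Let $X=\mathbb R^n$ and let $H$ be single-valued. If the data are differentiable at $\bar x$, their affine approximations give Halkin's rule [11]. If they are Lipschitz and directionally differentiable, one can use the directional derivatives as approximations. Proposition 2, applied to their Clarke subdifferentials, then gives the Michel-Penot rule for such data; compare [12].

We return to $(P)$, with $F$ and $G$ admissible, and write $u=(x,y)$. Put

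$$\gamma_F(u):=\max\{h_F(\mu,u):\ \mu\ge0,\ |\mu|_1\le1\},$$

and let $M_F(u)$ be the set of maximizers. The function $\gamma_F$ is continuous and nonnegative. By (2), it vanishes exactly when $F(u)$ meets $-\mathbb R^{m_1}_+$.

Let $\Lambda_F^\delta(u)$ be the closed convex cone generated by the sets $M_F(u')$ with $|u'-u|\le\delta$. Membership in this cone is an approximate complementarity condition:

$$h_F(\mu,u)\ge-|\mu|_1\sup_{|u'-u|\le\delta}\operatorname{haus}(F(u'),F(u))\qquad\text{for }\mu\in\Lambda^\delta_F(u). \tag{7}$$

Indeed, the vectors $\mu\ge0$ satisfying this inequality form a closed convex cone, which contains the generators by (1). Define $\gamma_G$, $M_G$ and $\Lambda_G^\delta$ in the same way.

The lower level Lagrangian is $\ell(\nu,x,y):=g(x,y)+h_G(\nu,(x,y))$. Let $J:=n_1+1$. A *multiplier* is a tuple $\omega=(\kappa,\mu,\nu,(\theta_i,\nu_i)_{i=1}^J)$ with nonnegative entries, $\kappa>0$ and $\sum_i\theta_i=1$. It defines the function

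$$\mathcal L_\omega(x,y,z_1,\dots,z_J):=f(x,y)+h_F(\mu,(x,y))+\kappa\Big[\ell(\nu,x,y)-\sum_{i=1}^J\theta_i\,\ell(\nu_i,x,z_i)\Big].$$

We consider two hypotheses at $\bar u=(\bar x,\bar y)$.

**(H)** There is a compact set $Z$ such that, on a neighborhood of $\bar x$, one has $S(x)\cap Z\neq\emptyset$ and $V$ is upper semicontinuous.

**(C)** There are $\kappa,R>0$ such that

$$f(u)+R\gamma_F(u)+\kappa[g(u)+R\gamma_G(u)-V(x)]\ge f(\bar u)\quad\text{for }u\text{ near }\bar u,$$

$$g(\bar x,z)+R\gamma_G(\bar x,z)\ge V(\bar x)\quad\text{for }z\text{ near }S(\bar x)\cap Z .$$

Hypothesis (C) states, in exact penalty form, the calmness of the value function reformulation of $(P)$ and of the lower level problem at $\bar x$.

**Theorem 3** *Let $f,g$ be continuous and $F,G$ admissible. Let $\bar u$ be a local solution of $(P)$ at which (H) holds. Then for every $\delta>0$ there exist a multiplier $\omega$ and a point $(u,z)=(x,y,z_1,\dots,z_J)$ such that*

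$$|u-\bar u|\le\delta,\qquad d(z_i,S(\bar x)\cap Z)\le\delta,$$

$$\mu\in\Lambda_F^\delta(u),\qquad \nu\in\Lambda_G^\delta(u),\qquad \nu_i\in\Lambda_G^\delta(x,z_i),$$

$$|d\mathcal L_\omega|(u,z)\le\delta .$$

*If (C) also holds, one can use the constant $\kappa$ from (C) and require $|\mu|_1,|\nu|_1,|\nu_i|_1\le R$, for every $\delta$.*

*Proof* The proof has four steps.

*First Step: penalization.* Let $x_k\to x$ near $\bar x$ and $y_k\in S(x_k)\cap Z$. Every cluster point of $(y_k)$ is feasible for the lower level problem at $x$. Hence $V$ is lower semicontinuous, and thus continuous, near $\bar x$. It follows that $x\mapsto S(x)\cap Z$ has a closed graph there.

Choose $0<r\le\delta/6$ so small that these facts hold on $B(\bar x,r)$, that $\bar u$ is optimal on $U:=B(\bar u,r)$, and that the compact set

$$T:=\bigcup_{|x-\bar x|\le r}\big(S(x)\cap Z\big)$$

lies within distance $\delta/2$ of $S(\bar x)\cap Z$. Put $\varepsilon:=\delta r/5$. We claim that there are $\kappa,R>0$ with

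$$f(u)+R\gamma_F(u)+\kappa[g(u)+R\gamma_G(u)-V(x)]\ge f(\bar u)-\varepsilon\qquad(u\in U), \tag{8}$$

$$\kappa[g(\bar x,z)+R\gamma_G(\bar x,z)-V(\bar x)]\ge-\varepsilon\qquad(z\in T+r\mathbb B). \tag{9}$$

Under (C), the given constants work if $r$ was chosen small enough.

In general we use the following fact. If $\alpha$ and $\beta\ge0$ are continuous on a compact set and $\alpha>0$ wherever $\beta=0$, then $\alpha+t\beta>0$ for all large $t$. Apply it first on $U\cap\{\gamma_F=\gamma_G=0\}$, with $\alpha=f-f(\bar u)+\varepsilon$ and $\beta=g-V$. This determines $\kappa$. Apply it next on $U$, with $\alpha=f-f(\bar u)+\varepsilon+\kappa(g-V)$ and $\beta=\gamma_F+\kappa\gamma_G$. Finally, apply it on $T+r\mathbb B$, with $\alpha=\kappa[g(\bar x,\cdot)-V(\bar x)]+\varepsilon$ and $\beta=\kappa\gamma_G(\bar x,\cdot)$. This gives (8) and (9) for large $R$.

*Second Step: finitely many lower level points.* If $\xi\in B(\bar x,r)$ and $b\in S(\xi)\cap Z$, the continuous function $g(\cdot,b)+R\gamma_G(\cdot,b)-V$ vanishes at $\xi$. The ball $B(\bar x,r)$ has covering dimension $n_1$. Hence there are points $b_1,\dots,b_N\in T$ and a continuous partition of unity $\theta_1,\dots,\theta_N$ on this ball, with at most $J$ nonzero terms at each point, such that

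$$\kappa\sum_j\theta_j(x)\,[g(x,b_j)+R\gamma_G(x,b_j)-V(x)]\le\varepsilon . \tag{10}$$

Define the compact convex sets

$$Q:=R\,\overline{\operatorname{co}}\bigcup_{u\in U}M_F(u),\qquad Q_0:=R\,\overline{\operatorname{co}}\bigcup_{u\in U}M_G(u),\qquad Q_j:=R\,\overline{\operatorname{co}}\bigcup_{|z-b_j|\le r}M_G(\bar x,z),$$

and let $W:=B(\bar x,r)\times Q\times Q_0\times Q_1\times\dots\times Q_N$. For $w=(\xi,\mu,\nu,\nu_1,\dots,\nu_N)\in W$ put

$$\varphi_w(u,z_1,\dots,z_N):=f(u)+h_F(\mu,u)+\kappa\Big[\ell(\nu,u)-\sum_j\theta_j(\xi)\,\ell(\nu_j,x,z_j)\Big].$$

Finally, let $b:=(b_1,\dots,b_N)$ and $A:=\{\bar u\}\times B(b,r)$.

*Third Step: a fixed point.* Suppose that $|d\varphi_w|>\delta$ on $A_{2r}$ for every $w\in W$. Condition (i) of Proposition 3 holds by joint continuity and compactness. Let $E$ be the map obtained with $c=\delta$. For $(\zeta,w)\in B(b,r)\times W$ write

$$E((\bar u,\zeta),w,r)=(u',z'),\qquad u'=(x',y').$$

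Then $u'\in U$ and $|z'-\zeta|\le r$. Therefore

$$(\zeta,w)\mapsto\{b+\zeta-z'\}\times\{x'\}\times RM_F(u')\times RM_G(u')\times\prod_jRM_G(\bar x,\zeta_j)$$

maps $B(b,r)\times W$ into itself. It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. At that point $z'=b$ and $\xi=x'$.

We estimate $\varphi_w$ at both ends of the deformation. Feasibility of $\bar u$ gives $h_F(\mu,\bar u)\le0$ and $\ell(\nu,\bar u)\le V(\bar x)$. The fixed point property gives

$$\ell(\nu_j,\bar x,\zeta_j)=g(\bar x,\zeta_j)+R\gamma_G(\bar x,\zeta_j).$$

Hence, by (9),

$$\varphi_w(\bar u,\zeta)\le f(\bar u)+\varepsilon .$$

At the other end, $h_F(\mu,u')=R\gamma_F(u')$ and $h_G(\nu,u')=R\gamma_G(u')$. Since $|\nu_j|_1\le R$, we also have

$$\ell(\nu_j,x',b_j)\le g(x',b_j)+R\gamma_G(x',b_j).$$

Hence, by (10) and (8),

$$\varphi_w(u',b)\ge f(\bar u)-2\varepsilon .$$

Together with (3), these estimates give $\delta r\le4\varepsilon$. This contradicts the choice of $\varepsilon$.

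*Fourth Step: the multiplier.* There are therefore $w\in W$ and $(u,z)\in A_{2r}$ with $|d\varphi_w|(u,z)\le\delta$. We have $|u-\bar u|\le2r$ and $|z_j-b_j|\le3r$. Since $6r\le\delta$, the required distance bounds hold, and

$$Q\subset\Lambda_F^\delta(u),\qquad Q_0\subset\Lambda_G^\delta(u),\qquad Q_j\subset\Lambda_G^\delta(x,z_j).$$

Delete the variables $z_j$ with $\theta_j(\xi)=0$. If fewer than $J$ remain, add copies with weight zero. Neither operation changes the weak slope, and the resulting function is $\mathcal L_\omega$. The bounds by $R$ hold by construction. □

*Remark 3* The value function is replaced by lower level Lagrangians. Their constraint terms cannot be omitted, as they are in [8, formula (1)]. For $g=y$ and $G=\{x-y\}$ one has $V(x)=x$, although $g$ does not depend on $x$.

*Remark 4* Without (C), Theorem 3 is a sequential condition in the spirit of [1], and it remains informative. Suppose there are no constraints, $f$ is $C^1$, and $g$ is $C^2$ and uniformly strongly convex in $y$, with minimizer $y(x)$. The $y$- and $z_i$-components of $\nabla\mathcal L_\omega\to0$ show that $\kappa(y-y(x))$ stays bounded and that $\kappa\theta_i(z_i-y(x))\to0$. A cluster point $v$ of $\kappa(y-y(x))$ then satisfies the classical adjoint equations

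$$\nabla_yf(\bar u)+\nabla^2_{yy}g(\bar u)v=0,\qquad \nabla_xf(\bar u)+\nabla^2_{xy}g(\bar u)v=0 .$$

Two examples show that the form of Theorem 2 is needed even for Lipschitz data. In both, we minimize $w$ over $(s,t,w)\in\mathbb R^3$ near the origin, subject to $H(s,t,w)\cap(-\mathbb R_+^2)\ne\emptyset$. We write $\beta:=p_1+p_2$.

*Example 1* The weak slope cannot be replaced by the limiting or the symmetric subdifferential. Let

$$H(s,t,w):=\{(|t|-w+\tau(1+s),\ |t|-w-\tau(1-s)):\ |\tau|\le1\}.$$

For $|s|<1$ the constraint means $w\ge|t|$, so the origin is a local solution. The Lagrangian is

$$L=(\lambda-\beta)w+\beta|t|-|p_1-p_2+\beta s| .$$

Every Fréchet subgradient of $L$ has $s$-component $\pm\beta$. Every Fréchet supergradient has $t$-component $\pm\beta$. Thus every element of the symmetric subdifferential, at every point, has norm at least $\max\{\beta,|\lambda-\beta|\}$. This is bounded away from zero over all unit multipliers.

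For $\lambda=\beta$ and $p_1=p_2$, however, $L=\beta(|t|-|s|)$ has weak slope zero at the origin. A small deformation of a segment of the $s$-axis around the origin must still cross the plane $s=0$, where $L\ge0$.

*Example 2* The limit in (6) cannot be replaced by an exact critical point. Let $D:=\operatorname{co}\{(\tau^2-2\tau,\tau^2):0\le\tau\le1\}$ and

$$H(s,t,w):=\operatorname{co}\{(t+2+s,\,t),\,(|t|,|t|)\}+(2-s)D-(w,w).$$

For $\beta>0$ and $|s|<1$ one has $h_H(p,\cdot)=\beta\,[\Phi_{p_1/\beta}(s,t)-w]$, where

$$\Phi_\tau(s,t):=\min\{t+\tau(2+s),\,|t|\}-\tau^2(2-s).$$

The constraint means $w\ge\max_{0\le\tau\le1}\Phi_\tau(s,t)$. This maximum is zero at the origin. It is nonnegative nearby: take $\tau=0$ if $t\ge0$, and $\tau=2|t|$ if $t<0$. So the origin is a local solution.

For $\tau>0$ the function $\Phi_\tau$ increases in $s$ at rate at least $\tau^2$, while $\Phi_0=t$. For $\beta=0$ the Lagrangian is $\lambda w$. Hence the Lagrangian of every nonzero multiplier has positive weak slope at every point with $|s|<1$.

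## 4 Special cases

We first state the rules in terms of convexificators, with no boundedness assumption.

**Corollary 1** *(a) In Theorem 2 let $X=\mathbb R^n$. Suppose that the Lagrangians $L_{\lambda,p}=\lambda f+h_H(p,\cdot)$ have convex convexificators which are u.s.c. at every point and have the cl-property. Then there is a unit vector $(\lambda,p)\in\mathbb R_+\times K^+$ with*

$$h_H(p,\bar x)=0,\qquad 0\in\partial^*L_{\lambda,p}(\bar x).$$

*(b) In Theorem 3 suppose that (C) holds and that the functions $\mathcal L_\omega$ have convexificators with the same properties. Then there are $z_i\in S(\bar x)$ and a multiplier $\omega$ with $0\in\partial^*\mathcal L_\omega(\bar u,z)$ and*

$$h_F(\mu,\bar u)=h_G(\nu,\bar u)=h_G(\nu_i,(\bar x,z_i))=0 . \tag{11}$$

*Proof* In (b), take $\delta=1/k$ and pass to a subsequence along which the points and multipliers converge. Then (11) follows from (7) and feasibility. In both cases Proposition 2 gives elements of the convexificators that tend to zero. The cl-property completes the proof. □

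Convexity cannot be dropped from (a). In Example 1, the vectors $(a_1,a_2,\lambda-\beta)$ with $\max\{|a_1|,|a_2|\}=\beta$ form a convexificator at every point. These sets satisfy all the other assumptions and do not contain zero.

For Lipschitz data the terms of $\mathcal L_\omega$ can be separated. Let $\partial^c$ denote the Clarke subdifferential.

**Corollary 2** *In Theorem 3 suppose that (C) holds and that $f,g,F,G$ are locally Lipschitz. Suppose also that $\partial^ch_F(\mu,\cdot)$ and $\partial^ch_G(\nu,\cdot)$ have the cl-property. Then there are $z_i\in S(\bar x)$, a multiplier satisfying (11), and vectors $\xi_i$ such that*

$$(\xi_i,0)\in\partial^cg(\bar x,z_i)+\partial^ch_G(\nu_i,\cdot)(\bar x,z_i)\qquad\text{whenever }\theta_i>0,$$

$$\Big(\kappa\sum_i\theta_i\xi_i,\,0\Big)\in\partial^cf(\bar u)+\partial^ch_F(\mu,\cdot)(\bar u)+\kappa\,\partial^cg(\bar u)+\kappa\,\partial^ch_G(\nu,\cdot)(\bar u).$$

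*Proof* The Clarke subdifferential is a convex u.s.c. convexificator. Theorem 3 and Proposition 2 give $0\in\partial^c\mathcal L_\omega(u,z)+\delta\mathbb B$. Apply the sum rule and the identity $\partial^c(-\varphi)=-\partial^c\varphi$ from [4]. All multipliers and subgradients are bounded, so we can let $\delta\to0$ along a subsequence. The $z_i$-components give the first inclusion and the $(x,y)$-components give the second. Equation (11) follows as before. □

For single-valued constraints, conditions of this type are known [7,23].

We finally consider a continuous map $f:\mathbb R^n\to\mathbb R^n$, with $H=\{f\}$ and $K=\{0\}$. The number in Definition 3 becomes

$$\sigma_f(\bar x):=\sup_{\delta>0}\ \inf\{\,|d\langle p,f\rangle|(x):\ |p|=1,\ |x-\bar x|\le\delta\,\}.$$

We say that $f$ has a *Lipschitz local inverse* at $\bar x$ if it maps an open neighborhood of $\bar x$ bijectively onto an open set and the inverse is Lipschitz. The *modulus* of the inverse is the infimum of its Lipschitz constants over all such neighborhoods.

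**Theorem 4** *Let $f:\mathbb R^n\to\mathbb R^n$ be continuous.*

*(a) The map $f$ has a Lipschitz local inverse at $\bar x$ if and only if $\sigma_f(\bar x)>0$. In that case the modulus of the inverse is $1/\sigma_f(\bar x)$, with $1/\infty=0$.*

*(b) Let $c>0$. The map $f$ is a bijection with a $c^{-1}$-Lipschitz inverse if and only if $|d\langle p,f\rangle|(x)\ge c$ for all $x$ and all unit vectors $p$.*

*Proof* We prove (a) in three steps and then deduce (b).

*First Step: necessity.* Suppose that a local inverse is $L$-Lipschitz, and let $|p|=1$. The map

$$\eta(u,t):=f^{-1}\big(f(u)-tp/L\big)$$

is locally defined and continuous. It moves $u$ by at most $t$ and decreases $\langle p,f\rangle$ by $t/L$. Hence $\sigma_f(\bar x)\ge1/L$.

*Second Step: injectivity.* Let $0<c<\sigma_f(\bar x)$. Choose $r>0$ such that $|d\langle p,f\rangle|>c$ on $B(\bar x,3r)$ for all unit vectors $p$. Choose $0<\rho_0\le r$ such that $f(B(\bar x,\rho_0))$ has diameter at most $cr/2$.

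Suppose that two distinct points $x_{-1},x_1\in B(\bar x,\rho_0)$ have the same image $y$. Parametrize the segment $A$ between them affinely by $x_s$, $-1\le s\le1$. Put

$$t(s):=\frac{|f(x_s)-y|}{c}+\frac r2\,(1-|s|).$$

This function is continuous, takes values in $[0,r]$ and vanishes at $s=\pm1$. So there is $s_0\in(0,1)$ such that

$$t(s)+t(-s)<|x_s-x_{-s}|\qquad\text{for }|s|\ge s_0 . \tag{12}$$

Apply Proposition 3 to $\varphi_p=\langle p,f\rangle$, with $W$ the unit sphere and $\varepsilon=cr(1-s_0)/2$. Define a map from the unit sphere of $\mathbb R^{n+1}$ to $\mathbb R^n$ by

$$\big(\sqrt{1-s^2}\,p,\ s\big)\longmapsto E(x_s,p,t(s)).$$

Since $|E(x_s,p,t(s))-x_s|\le t(s)$, this map is well defined and continuous, also at the poles. The Borsuk-Ulam theorem gives $p$ and $s$ with

$$E(x_s,p,t(s))=E(x_{-s},-p,t(-s))=:u .$$

Then $|x_s-x_{-s}|\le t(s)+t(-s)$, so $|s|<s_0$ by (12). By (3),

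$$\langle p,f(u)-y\rangle\le|f(x_s)-y|-c\,t(s)+\varepsilon=\frac{cr}{2}\,(|s|-s_0)<0 .$$

The same computation with $(-p,-s)$ gives $\langle -p,f(u)-y\rangle<0$. This is a contradiction, so $f$ is injective on $B(\bar x,\rho_0)$.

*Third Step: the modulus.* Take $\rho\le\rho_0/2$ as in Theorem 1, and apply that theorem with $\widetilde H=H=\{f\}$. Let $O\subset B(\bar x,\rho)$ be an open ball about $\bar x$ on which $|f-f(\bar x)|<\min\{\rho,c\rho/2\}$. Theorem 1 shows that $f(O)$ is open.

Let $x,x''\in O$ and $|f(x'')-f(x)|/c<r'\le\rho$. Theorem 1 gives $x'\in B(x,r')$ with $f(x')=f(x'')$. Since $x'\in B(\bar x,\rho_0)$, injectivity gives $x'=x''$. Consequently

$$|x''-x|\le c^{-1}|f(x'')-f(x)| .$$

Letting $c$ increase to $\sigma_f(\bar x)$ and using the first step proves (a).

*Fourth Step: the global statement.* The first step proves necessity in (b). For sufficiency, fix $0<c'<c$. The second step, with $c'$ in place of $c$, now applies to any two points, because $r$ can be arbitrarily large. So $f$ is injective.

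In the proof of Theorem 1, take $W$ to be the whole unit sphere and $\psi(p)=|p|$. No restriction by $\rho$ is then needed. For all $x,y$ and $r>|y-f(x)|/c'$, that proof gives $x'\in B(x,r)$ with $f(x')=y$. Thus $f$ is bijective and its inverse is $1/c'$-Lipschitz. Let $c'$ increase to $c$. □

Combining Theorem 4 with Proposition 2 removes the Lipschitz assumption from Clarke's theorem.

**Corollary 3** *Let $f:\mathbb R^n\to\mathbb R^n$ be continuous, let $O$ be an open neighborhood of $\bar x$ and let $c>0$. Suppose that, for each unit vector $p$, the function $\langle p,f\rangle$ has convexificators, possibly unbounded, which are u.s.c. on $O$ and satisfy*

$$d(0,\operatorname{co}\partial^*\langle p,f\rangle(x))\ge c\qquad(x\in O).$$

*Then $f$ has a Lipschitz local inverse at $\bar x$, with modulus at most $1/c$.*

Nothing is assumed here about how the convexificators depend on $p$.

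*Example 3* Let

$$f(x_1,x_2):=\big(x_1^{1/3},\ (x_2-|x_1|)^{1/3}\big).$$

For a unit vector $p$ put $v_p:=-(\operatorname{sgn}p_1,\,2\operatorname{sgn}p_2)$, with $\operatorname{sgn}0=1$. Near the origin, $\langle p,f\rangle$ decreases along $v_p$ at rate at least $|p_1|+|p_2|\ge1$. Hence $\sigma_f(0)\ge1/\sqrt5$.

Yet for every $\varepsilon>0$, the functions $f_1+\varepsilon f_2$ and $f_1-\varepsilon f_2$ have no common direction of descent $v$ on any neighborhood of the origin. At points with $x_2=|x_1|\ne0$, the derivative of $f_1$ along $v$ is finite. That of $f_2$ is infinite unless $v_2=v_1\operatorname{sgn}x_1$. Using both signs of $x_1$ forces $v=0$.

*Remark 5* Theorem 4 also goes beyond Clarke's criterion for Lipschitz maps. On $\mathbb C$, the map $z\mapsto ze^{i\log|z|}$ is bi-Lipschitz, so $\sigma_f(0)>0$, although its Clarke Jacobian at $0$ contains the zero matrix. The map $z\mapsto z^2/|z|$ is metrically regular but not locally injective at $0$, so $\sigma_f(0)=0$. Both maps are extended by $0$ at the origin.

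## 5 Conclusion

The support function method works for continuous constraints with compact convex values in a finite-dimensional space, once criticality is measured by the weak slope. It gives a sufficient condition for metric regularity and a sequential Fritz John rule. Under (H) it gives sequential optimality conditions for bilevel set optimization, with bounded multipliers under (C). For square systems of continuous equations, the same scalar criterion characterizes Lipschitz invertibility and its modulus. Infinite-dimensional ranges, and unbounded values other than those obtained by adding a fixed cone, are not treated here.

## References

1. Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**, 627–641 (2011)
2. Borwein, J.M., Treiman, J.S., Zhu, Q.J.: Necessary conditions for constrained optimization problems with semicontinuous and continuous data. Trans. Amer. Math. Soc. **350**, 2409–2429 (1998)
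3. Clarke, F.H.: On the inverse function theorem. Pacific J. Math. **64**, 97–102 (1976)
4. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
5. Corvellec, J.-N., Degiovanni, M., Marzocchi, M.: Deformation properties for continuous functionals and critical point theory. Topol. Methods Nonlinear Anal. **1**, 151–171 (1993)
6. Degiovanni, M., Marzocchi, M.: A critical point theory for nonsmooth functionals. Ann. Mat. Pura Appl. **167**, 73–100 (1994)
7. Dempe, S., Dutta, J., Mordukhovich, B.S.: New necessary optimality conditions in optimistic bilevel programming. Optimization **56**, 577–604 (2007)
8. Dempe, S., Gadhi, N.: Necessary optimality conditions for bilevel set optimization problems. J. Glob. Optim. **39**, 529–542 (2007)
9. Dien, P.H.: Locally Lipschitzian set-valued maps and general extremal problems with inclusion constraints. Acta Math. Vietnam., 109–122 (1983)
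10. Dien, P.H.: On the regularity condition for the extremal problem under locally Lipschitz inclusion constraints. Appl. Math. Optim. **13**, 151–161 (1985)
11. Halkin, H.: Implicit functions and optimization problems without continuous differentiability of the data. SIAM J. Control **12**, 229–236 (1974)
12. Ioffe, A.D.: A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints. Math. Program. **58**, 137–145 (1993)
13. Ioffe, A.D., Schwartzman, E.: Metric critical point theory 1. Morse regularity and homotopic stability of a minimum. J. Math. Pures Appl. **75**, 125–153 (1996)
14. Jeyakumar, V., Luc, D.T.: Nonsmooth calculus, minimality, and monotonicity of convexificators. J. Optim. Theory Appl. **101**, 599–621 (1999)
15. Jeyakumar, V., Luc, D.T.: An open mapping theorem using unbounded generalized Jacobians. Nonlinear Anal. **50**, 647–663 (2002)
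16. Jubin, B.: A microlocal characterization of Lipschitz continuity. arXiv:1611.04644 (2016)
17. Katriel, G.: Mountain pass theorems and global homeomorphism theorems. Ann. Inst. H. Poincaré Anal. Non Linéaire **11**, 189–209 (1994)
18. Kummer, B.: Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization. J. Optim. Theory Appl. **70**, 561–582 (1991)
19. Luc, D.T.: A multiplier rule for multiobjective programming problems with continuous data. SIAM J. Optim. **13**, 168–178 (2002)
20. Luo, H.: Necessary optimality conditions for bilevel programming using tangential subdifferentials. arXiv:2609.36948 (2026)
21. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
22. Thibault, L.: On subdifferentials of optimal value functions. SIAM J. Control Optim. **29**, 1019–1036 (1991)
23. Ye, J.J., Zhu, D.L.: Optimality conditions for bilevel programming problems. Optimization **33**, 9–27 (1995)
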